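# Which Dimension Matters: Robust Generalization with Vector Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

More et al. [1] show that, for Lipschitz predictors with one real output, the robust squared loss has at most twice the Rademacher complexity of the clean loss on the support of the data. Robust generalization therefore benefits from low intrinsic dimension just as standard generalization does. We prove that this fails for vector outputs, and we identify the set that takes the place of the support. It consists of the centers of those smallest enclosing balls of subsets of the support whose radius equals the attack radius. Our lower bounds hold for every learning algorithm.

i) On every compact connected support, the robust sample complexity is bounded above and below by covering numbers of this center set.

ii) For inputs of intrinsic dimension $m$, the optimal excess robust risk, uniformly in the ambient and output dimensions, is $\Theta((\log n)^{-1-2/m})$. The clean rate is polynomial in $n$. A logarithmic lower bound persists in a known linear model with independent noise.

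iii) On a generic manifold of any dimension $m\ge2$ in $\mathbb R^d$, with $d+1$ outputs, the optimal rate lies between $n^{-2/d}$ and $n^{-2/(d+2m)}$. This also holds for smooth Bregman losses, including cross-entropy with soft labels.

## 1 Introduction

Learning in high dimension is often explained by the low intrinsic dimension of the inputs. If they lie on an $m$-dimensional subset of $\mathbb R^d$, nonparametric regression converges at a rate set by $m$ [2, 3]. For squared loss with bounded labels, the number of outputs is harmless as well. An adversary, however, can move an input off that subset. One would like to know which dimension robust generalization has to pay for.

Bubeck and Sellke [4] asked how their law of robustness relates to robust generalization. More et al. [1] study this question for arbitrary distributions. Their robust-to-clean reduction replaces a predictor by its largest and smallest values over each perturbation ball. These envelopes are Lipschitz functions on the original support, so the adversary does not worsen the order of the generalization bound. They leave other Bregman losses open. Their argument also relies on the ordering of the real line, which is unavailable in reconstruction, distillation and other tasks with vector targets.

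We show that for such tasks the order changes, and no algorithm can prevent it. A vector label can determine where the worst attack lands. Suppose that several inputs lie at distance $\rho$ from a point $W$ and average to $W$. Give each such input $X$ the label $2X-W$, with one further coordinate attached. The optimal attack sends all these inputs to $W$, and a robust learner must predict the further coordinate there. The robust problem thus contains an ordinary regression problem on the set of all possible $W$. We call this the *center set*. It can have full dimension even when the inputs lie on a curve.

We first prove this reduction and a converse (Theorem 1). We then determine the worst rate compatible with intrinsic dimension $m$ (Theorem 2), and show that a logarithmic rate already occurs in a linear model (Theorem 3). Finally, we show that full-dimensional center sets are generic (Theorem 4). With $K$ outputs, the resulting bounds on the minimax excess risk are as follows.

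| Setting, with inputs of intrinsic dimension $m$ | Excess risk |
|---|---|
| Clean loss, uniformly in $d,K$ | $O(n^{-1/(m+2)})$ |
| Robust loss, $K=1$ or finitely many labels | $O((\log n/n)^{1/(m+2)})$ |
| Robust loss, generic manifold, $m\ge2$, $K=d+1$ | between $n^{-2/d}$ and $n^{-2/(d+2m)}$ |
| Robust loss, uniformly in $d,K$ | $\Theta((\log n)^{-1-2/m})$ |

On a closed curve, for example, clean excess risk $\varepsilon$ costs $O(\varepsilon^{-3})$ samples. Robust excess risk $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-1/3}))$ samples in the worst case.

## 2 Related Work

### 2.1 Adversarial robustness and intrinsic dimension

Khoury and Hadfield-Menell [5] emphasize the role of codimension in adversarial classification. Li et al. [6] show that, for binary classification on a manifold, the network size needed for robust generalization is governed mainly by the intrinsic dimension. Peng and Yang [7] obtain minimax rates for scalar nonparametric regression under attack.

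Bounding robust risk from below by an attack that merges several inputs is an idea from the optimal transport theory of adversarial classification [8, 9, 10]. We use it in Lemma 1. The new step is a choice of labels that makes a prescribed merging attack exactly optimal while hiding an arbitrary regression problem behind it.

### 2.2 Laws of robustness

The law of Bubeck and Sellke [4] bounds the Lipschitz constant of a model that fits noisy data. Wu et al. [11] give a distribution-free version, Das et al. [12] treat Bregman losses, and Peter [13] treats vector-valued predictors. These results concern fitting the training sample. The closest work to ours is [1], whose robust loss and Lipschitz class we adopt. Lemma 5 is a set-valued version of their envelope argument.

### 2.3 Sample complexity of robust generalization

Schmidt et al. [14] and Yin et al. [15] exhibit costs of robustness that are polynomial in the dimension. VC classes are robustly learnable [16], even at the standard worst-case rates [17], and learnability extends to real-valued classes [18]. Those guarantees measure capacity on the whole space reachable by the adversary. They leave open whether a low-dimensional support suffices for fast rates.

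## 3 Center Sets and Robust Generalization

### 3.1 Notation

Norms are Euclidean, $B_r(x)$ is a closed ball, and $\mathbb B^k$ is the unit ball of $\mathbb R^k$. Inputs lie in a compact set $\mathcal X\subseteq\mathbb B^d$, labels lie in $\mathbb B^K$, and $0\le\rho\le1$. A predictor is a locally bounded Borel map $f:\mathbb R^d\to\mathbb R^K$. Its robust loss and risk are
$$
\ell_{\rho,f}(x,y)=\sup_{x'\in B_\rho(x)}\|f(x')-y\|^2,\qquad R_\rho(f)=\mathbb E\,\ell_{\rho,f}(X,Y).
$$
The loss is universally measurable, so the risk is well defined.

Fix $L\ge1$, and let $\mathcal F_L$ be the class of $L$-Lipschitz maps $\mathbb R^d\to\mathbb B^K$. The minimax excess risk is
$$
\mathcal E_n(\mathcal X,K,\rho)=\inf_{\hat f}\ \sup_P\ \Big[\mathbb E\,R_\rho(\hat f)-\inf_{f\in\mathcal F_L}R_\rho(f)\Big].
$$
Here $P$ ranges over distributions on $\mathcal X\times\mathbb B^K$, and $\hat f$ ranges over learners given $n$ independent samples. The learner knows $\mathcal X$, may be randomized, and may output any predictor. We write $n^*(\varepsilon)$ for the least $n\ge1$ with $\mathcal E_n\le\varepsilon$.

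The covering number $\mathcal N(\eta,S)$ is the least number of balls of radius $\eta$, centered in $S$, that cover $S$. A set is $\Delta$-separated if distinct points are at distance at least $\Delta$. A compact set $S$ has a $\Delta$-separated subset of size $\mathcal N(\Delta,S)$. The standard results we quote are stated as (F1)–(F5) in Appendix A.

**Definition 1 (Center set).** The center set of $\mathcal X$ at radius $\rho$ is
$$
\mathcal C_\rho(\mathcal X)=\big\{w\in\mathbb R^d:\ w\in\operatorname{conv}\{x\in\mathcal X:\|x-w\|=\rho\}\big\}.
$$

In particular, $\mathcal C_0(\mathcal X)=\mathcal X$. We begin by embedding regression on the center set into robust regression on $\mathcal X$.

**Lemma 1 (Clean-to-robust reduction).** *Let $0<\Delta\le2$ and let $\mathcal W\subseteq\mathbb B^d$ be $\Delta$-separated. Let $(W,X,V)$ be a random element of $\mathcal W\times\mathcal X\times\mathbb R$ with*
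$$
\|X-W\|=\rho,\qquad \mathbb E[X\mid W]=W,\qquad |V|\le\Delta/8 .
$$
*Set $Y=\frac13(2X-W,\,V)\in\mathbb B^{d+1}$ and $g(w)=\mathbb E[V\mid W=w]$. There is $f^*\in\mathcal F_1$ such that every predictor $f$ satisfies*
$$
R_\rho(f)-R_\rho(f^*)\ \ge\ \mathbb E\big(f_{d+1}(W)-g(W)/3\big)^2 .
$$

*Proof.* The label lies in the unit ball because $\|2X-W\|\le1+\rho\le2$ and $|V|\le1/4$. Put $g(w)=0$ at points of probability zero, and extend $g$ by
$$
\bar g(x)=\sum_{w\in\mathcal W}g(w)\min\Big\{1,\Big(2-\frac{4\|x-w\|}{\Delta}\Big)_+\Big\}. \tag{1}
$$
The summands are nonzero on disjoint open balls. Hence $\bar g$ is $\frac12$-Lipschitz, $|\bar g|\le\Delta/8$, and $\bar g=g(w)$ on $B_{\Delta/4}(w)$. Let $f^*(x)$ be the projection of $\frac13(x,\bar g(x))$ onto the unit ball. Then $f^*\in\mathcal F_1$ and
$$
f^*(W)=\tfrac13(W,g(W))=\mathbb E[Y\mid W].
$$

Take $x'\in B_\rho(X)$. The parallelogram law, applied to $x'-X$ and $W-X$, gives
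$$
\|x'-(2X-W)\|^2=2\|x'-X\|^2+2\|W-X\|^2-\|x'-W\|^2 .
$$
Projection does not increase the distance to $Y$, so
$$
9\|f^*(x')-Y\|^2\le4\rho^2-\|x'-W\|^2+(\bar g(x')-V)^2. \tag{2}
$$
If $\|x'-W\|\le\Delta/4$, then $\bar g(x')=g(W)$. Otherwise $(\bar g(x')-V)^2\le\Delta^2/16<\|x'-W\|^2$. In both cases the right side of (2) is at most
$$
4\rho^2+(g(W)-V)^2=9\|f^*(W)-Y\|^2 .
$$
So $W$ is a worst attack on $f^*$, and $R_\rho(f^*)=\mathbb E\|f^*(W)-Y\|^2$.

The attack $W$ is also available against any $f$. Since $f^*(W)=\mathbb E[Y\mid W]$,
$$
R_\rho(f)\ge\mathbb E\|f(W)-Y\|^2=R_\rho(f^*)+\mathbb E\|f(W)-f^*(W)\|^2 .
$$
Keeping the last coordinate proves the claim. ∎

The predictor $f^*$ is optimal among all predictors, so the lower bounds that follow are not caused by a misspecified class. When $K>d+1$, we pad the labels with zeros.

**Corollary 1 (Separated centers force excess risk).** *If $K\ge d+1$ and $\mathcal C_\rho(\mathcal X)$ has a $\Delta$-separated subset of size $2n$, then*
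$$
\mathcal E_n(\mathcal X,K,\rho)\ge\Delta^2/1152 .
$$

*Proof.* Let $W$ be uniform on that subset $\mathcal W$. By Definition 1, we can draw $X\in\mathcal X$ given $W$ with $\|X-W\|=\rho$ and $\mathbb E[X\mid W]=W$. For $\sigma\in\{\pm1\}^{\mathcal W}$, apply Lemma 1 with $V=\sigma(W)\Delta/8$.

Choose $\sigma$ uniformly, and condition on the sample and the learner's randomness. At least half of the points of $\mathcal W$ have not occurred as a value of $W$, and their signs are still uniform. At each such point the expected value of $(\hat f_{d+1}(w)-\sigma(w)\Delta/24)^2$ is at least $\Delta^2/576$. The average excess risk over $\sigma$ is therefore at least $\Delta^2/1152$. ∎

The law of $X$ does not depend on $\sigma$, so unlabeled data cannot help. The same distributions also force large models.

**Corollary 2 (Separated centers force capacity).** *Let $K\ge d+1$ and $N=\mathcal N(48\sqrt\varepsilon,\mathcal C_\rho(\mathcal X))\ge2$. Suppose that a class $\mathcal H$ contains, for every $P$, a predictor with excess robust risk at most $\varepsilon$. Then $\{\operatorname{sign}f_{d+1}:f\in\mathcal H\}$ has VC dimension at least $cN$, for a universal $c>0$.*

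*Proof.* Use the preceding distributions with $|\mathcal W|=N$ and $\Delta=48\sqrt\varepsilon$. By Lemma 1, excess risk at most $\varepsilon$ forces $\operatorname{sign}f_{d+1}$ to agree with $\sigma$ on at least $3N/4$ points. By Hoeffding's inequality, one sign pattern does this for at most an $e^{-N/8}$ fraction of all $\sigma$. So $\mathcal H$ realizes at least $e^{N/8}$ patterns on $\mathcal W$. By Sauer's lemma, the VC dimension $v$ of these patterns satisfies $(eN/v)^v\ge e^{N/8}$, which gives $v\ge cN$. ∎

For the converse, we reduce all attacks to finitely many points.

**Definition 2 (Skeleton).** A finite nonempty set $Z\subset\mathbb R^d$ is an *$\eta$-skeleton* if, for every $x'\in\mathbb R^d$, some $z\in Z$ satisfies $\mathcal X\cap B_\rho(x')\subseteq B_{\rho+\eta}(z)$.

**Lemma 2 (Learning on a skeleton).** *For every $\eta$-skeleton $Z$ and every $K$,*
$$
\mathcal E_n(\mathcal X,K,\rho)\le4L\eta+4\sqrt{|Z|/n}.
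$$

*Proof.* Order $Z$, and let $z(x')$ be the first point that works for $x'$ in Definition 2. A given $z$ fails exactly on the $\sigma$-compact set $(\mathcal X\setminus B_{\rho+\eta}(z))+B_\rho(0)$, so this map is Borel. For $v\in(\mathbb B^K)^Z$, define
$$
f_v(x')=v_{z(x')},\qquad \tilde\ell_v(x,y)=\max_{z\in Z\cap B_{\rho+\eta}(x)}\|v_z-y\|^2 .
$$
Definition 2 gives $\ell_{\rho,f_v}\le\tilde\ell_v$ on $\mathcal X\times\mathbb B^K$. Conversely, if $v$ is the restriction to $Z$ of some $f\in\mathcal F_L$, then
$$
\tilde\ell_v\le\ell_{\rho+\eta,f}\le\ell_{\rho,f}+4L\eta .
$$
The function $v\mapsto\tilde\ell_v(x,y)$ is convex. It has a subgradient equal to $2(v_z-y)$ in one block and zero elsewhere, of norm at most $4$. Its domain has Euclidean radius $\sqrt{|Z|}$. By (F1), stochastic gradient descent finds $\hat v$ whose expected excess $\tilde\ell$-risk is at most $4\sqrt{|Z|/n}$. Output $f_{\hat v}$. ∎

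**Theorem 1 (The center set governs robust generalization).** *Let $\mathcal X$ be compact, connected, and not contained in a ball of radius $\rho$. If $K\ge d+1$, then for every $\varepsilon>0$,*
$$
\frac12\,\mathcal N\big(34\sqrt\varepsilon,\ \mathcal C_\rho(\mathcal X)\big)\ \le\ n^*(\varepsilon)\ \le\ \Big\lceil\frac{64}{\varepsilon^2}\,\mathcal N\Big(\frac{\varepsilon}{8L},\ \mathcal C_\rho(\mathcal X)\Big)\Big\rceil .
$$
*The upper bound holds for every $K$.*

*Proof.* The lower bound follows from Corollary 1, since $34^2>1152$.

For the upper bound, fix $x'$ with $\mathcal X\cap B_\rho(x')\ne\varnothing$. Consider the subsets of $\mathcal X$ that contain this set and fit in some ball of radius $\rho$. The union of a chain of such subsets also fits, because the sets of admissible centers are nested, nonempty and compact. By Zorn's lemma there is a maximal such subset $S$, and it is closed.

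Let $B_r(w)$ be the smallest ball containing $S$. Maximality gives $S=\mathcal X\cap B_\rho(w)$. If $r<\rho$, then $S$ is also the intersection of $\mathcal X$ with the open ball of radius $\rho$ about $w$. It is then open and closed in $\mathcal X$, so $S=\mathcal X$, which is excluded. Hence $r=\rho$.

The center $w$ lies in the convex hull of the points of $S$ at distance $\rho$ from it. Otherwise, a small move toward that hull would give a smaller enclosing ball. Thus $w\in\mathcal C_\rho(\mathcal X)$ and $\mathcal X\cap B_\rho(x')\subseteq B_\rho(w)$.

It follows that every $\eta$-net of $\mathcal C_\rho(\mathcal X)$ is an $\eta$-skeleton. Apply Lemma 2 with $\eta=\varepsilon/(8L)$. ∎

If $\mathcal X$ does fit in a ball of radius $\rho$, a single point is a $0$-skeleton and $\mathcal E_n\le4/\sqrt n$.

## 4 Convex Hulls and the Dimension-Free Rate

We now ask how slow robust learning can be at a given intrinsic dimension. Fix an integer $m\ge1$. Let $\mathfrak X_m$ consist of all compact sets $\mathcal X\subseteq\mathbb B^d$, over all $d$, such that
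$$
\mathcal N(\eta,\mathcal X)\le A_m\eta^{-m}\qquad(0<\eta\le1).
$$
We take $A_m$ large enough that every $1$-Lipschitz image of the unit sphere $S^m$ obeys this bound.

When $\rho=0$, an $\eta$-net of $\mathcal X$ is an $\eta$-skeleton. Lemma 2 therefore gives
$$
\sup_{\mathcal X\in\mathfrak X_m,\ K\ge1}\mathcal E_n(\mathcal X,K,0)\le Cn^{-1/(m+2)}. \tag{3}
$$
For the rest of this section, $0<\rho\le1/2$. Constants depend only on $m,\rho,L$ unless stated otherwise.

The next lemma gains a square: the entropy of the convex hull at scale $\delta$ pays for a skeleton of accuracy $\delta^2$.

**Lemma 3 (A skeleton from the convex hull).** *Let $H=\operatorname{conv}(\mathcal X\cup-\mathcal X)$. For every $\delta>0$ there is a $(6\delta^2/\rho)$-skeleton of size at most $\mathcal N(c\delta,H)^C$, where $c,C>0$ are universal.*

*Proof.* We construct the skeleton in the span of $H$. Let $\mathbb B$ be the unit ball of this span, and write $\|e\|_*=\max_{x\in H}\langle e,x\rangle$.

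Let $Z_1$ be a smallest Euclidean $\delta$-net of $H$. By (F2), the ball $\delta\mathbb B$ is covered by at most $\mathcal N(c\delta,H)^C$ balls of $\|\cdot\|_*$-radius $\delta^2$. From each one that meets $\delta\mathbb B$, pick a point of the intersection, and call the resulting set $Z_2$. The set $Z=Z_1+Z_2$ has the required size after adjusting constants.

Given $x'$, let $p$ be its Euclidean projection onto $H$. Write $p=z_1+u$ with $z_1\in Z_1$ and $u\in\delta\mathbb B$. Choose $z_2\in Z_2$ from a covering ball that contains $u$. Then $z=z_1+z_2$ and $e=z-p$ satisfy
$$
\|e\|\le2\delta,\qquad \|e\|_*\le2\delta^2 .
$$
For $x\in\mathcal X\cap B_\rho(x')$, projection gives $\|p-x\|\le\rho$. Since $p$ and $-x$ lie in $H$,
$$
\|z-x\|^2=\|p-x\|^2+2\langle e,p-x\rangle+\|e\|^2\le\rho^2+12\delta^2\le(\rho+6\delta^2/\rho)^2 . \qquad ∎
$$

The hard supports are small perturbations of a round sphere.

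**Lemma 4 (Perturbed spheres).** *There is $c_0=c_0(m,\rho)\in(0,\rho/2]$ with the following property. Let $u_1,\dots,u_J\in\mathbb R^s$ be unit vectors, let $a=c_0J^{-1/m}$, and let $h\in[\rho/2,\rho]$. There are $t_1,\dots,t_J\in\mathbb R^{m+1}$ of norm $h$, and a smoothly embedded $m$-sphere $\mathcal X\subset\mathbb R^{m+1+s}$ in $\mathfrak X_m$, such that $(\pm t_j,\,au_j)\in\mathcal X$ for all $j$.*

The proof is in Appendix A.

**Theorem 2 (Sharp dimension-free rate).** *For all $n\ge2$,*
$$
c\,(\log n)^{-1-2/m}\ \le\ \sup_{\mathcal X\in\mathfrak X_m,\ K\ge1}\mathcal E_n(\mathcal X,K,\rho)\ \le\ C\,(\log n)^{-1-2/m}.
$$
*The lower bound holds on a smooth $m$-sphere with $d,K=O(m+\log n)$.*

*Proof.* For the upper bound, apply (F3) to $\mathcal X\cup-\mathcal X$. Lemma 3 then gives a $(6\delta^2/\rho)$-skeleton with $\log|Z|\le C\delta^{-2m/(m+2)}$. Take $\delta=C'(\log n)^{-(m+2)/(2m)}$, with $C'$ large enough that $|Z|\le\sqrt n$. If this $\delta$ exceeds $1$, the claimed bound is trivial. Otherwise Lemma 2 yields
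$$
\mathcal E_n\le24L\delta^2/\rho+4n^{-1/4}\le C(\log n)^{-1-2/m}.
$$

For the lower bound, let $s=\lceil8\log(2n)\rceil$. Apply Lemma 4 to the $2s$ vectors $\pm e_i\in\mathbb R^s$, with
$$
a=c_0(2s)^{-1/m},\qquad h^2=\rho^2-a^2(1-1/s).
$$
The sphere contains points $(\pm t_{i,\tau},\,a\tau e_i)$ for $i\le s$ and $\tau\in\{\pm1\}$.

For $\omega\in\{\pm1\}^s$, put $w_\omega=(0,a\omega/s)$. This is the average of the $2s$ points $(\pm t_{i,\omega_i},\,a\omega_ie_i)$. Each of them has squared distance $h^2+a^2(1-1/s)=\rho^2$ from $w_\omega$. Hence $w_\omega\in\mathcal C_\rho(\mathcal X)$.

A Hamming ball of radius $s/4$ contains at most an $e^{-s/8}$ fraction of $\{\pm1\}^s$. Greedy selection therefore gives at least $e^{s/8}\ge2n$ sign vectors at mutual Hamming distance at least $s/4$. The corresponding centers are $(a/\sqrt s)$-separated. Corollary 1, with $K=d+1$, gives
$$
\mathcal E_n\ge\frac{a^2}{1152\,s}\ge c\,(\log n)^{-1-2/m}. \qquad ∎
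$$

Equivalently, the worst-case robust sample complexity is $\exp(\Theta(\varepsilon^{-m/(m+2)}))$ as $\varepsilon\to0$, against $O(\varepsilon^{-m-2})$ for the clean problem.

Model size grows at least as fast. A ReLU architecture with $p$ real parameters has VC dimension $O(p^2)$ [19]. By Corollary 2, it needs $p\ge\exp(c\,\varepsilon^{-m/(m+2)})$ to contain $\varepsilon$-optimal robust predictors for all distributions on these spheres, for small $\varepsilon$.

**Remark 1 (No robust-to-clean reduction for vector outputs).** The expected excess risk of empirical risk minimization is at most twice the Rademacher complexity of the loss class. So on these spheres, for some $P$, the robust loss class has complexity at least $c(\log n)^{-1-2/m}$.

The clean loss class has complexity $O(n^{-1/(m+2)})$ for every $K$. Indeed, making $f$ constant on the cells of an $\eta$-net changes the loss by at most $4L\eta$. A cell with $n_j$ samples then contributes at most $3\sqrt{n_j}/n$, for a total of at most $3\sqrt{\mathcal N(\eta,\mathcal X)/n}$. The factor $2$ in [1] must therefore be replaced by a factor that grows at least polynomially in $n$.

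In Theorem 2 the label noise depends on the input. A logarithmic rate does not require this.

**Theorem 3 (Linear models with independent noise).** *For every $n\ge2$ there are a smooth $m$-sphere $\mathcal X\in\mathfrak X_m$, a law for $X$ on $\mathcal X$, and a matrix $\Lambda$ with the following property. For every learner, even one that knows all three, there is a noise vector $\xi$ independent of $X$ such that $Y=\Lambda X+\xi$ lies in the unit ball and*
$$
\mathbb E\,R_\rho(\hat f)-\inf_{f\in\mathcal F_L}R_\rho(f)\ge c\,(\log n)^{-3-8/m}.
$$

The clean problem here is only to estimate $\mathbb E\xi$, which can be done with excess risk at most $1/n$.

*Proof.* Let $k=\lceil\log_2(2n)\rceil$ and $s=4608k^4$, so that $\binom{s}{k-1}\ge2^k\ge2n$. Apply Lemma 4 to $e_1,\dots,e_s$, with $a=c_0s^{-1/m}$ and $h^2=\rho^2-a^2(1-1/k)$. Put $\Delta=a/k$.

Draw independently a uniform index $I\in[s]$, a uniform sign $\tau$, and a uniform $(k-1)$-element set $T\subset[s]$. For a sign function $\sigma$ on such sets, define
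$$
X=(\tau t_I,\,ae_I),\qquad W=\Big(0,\ \frac ak(e_I+\mathbf 1_T)\Big),\qquad V=\frac{\Delta}{8}\sigma(T),
$$
and $Y=\frac13(2X-W,V)$. Then $Y=\Lambda X+\xi$, where
$$
\Lambda(t,u)=\tfrac13\big(2t,\ (2-1/k)u,\ 0\big),\qquad \xi=\tfrac13\big(0,\ -(a/k)\mathbf 1_T,\ V\big).
$$
The noise depends only on $T$, so it is independent of $X$.

*The event $I\notin T$.* Conditionally on this event, $U=T\cup\{I\}$ is a uniform $k$-element set, and $I$ is uniform in $U$. Thus $\mathbb E[X\mid W]=W$ and $\|X-W\|=\rho$. The possible values of $W$ are $\Delta$-separated. Apply Lemma 1 to the conditional law, obtaining $f^*$ and
$$
g(W)=\frac{\Delta}{8k}\sum_{i\in U}\sigma(U\setminus\{i\}).
$$
Choose $\sigma$ uniformly. The sample reveals at most $n$ of its values. On average over $U$, at least $k/2$ of the signs in this sum are therefore unrevealed. By Lemma 1, the conditional risk of $\hat f$ exceeds that of $f^*$, in expectation, by at least
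$$
\frac k2\Big(\frac{\Delta}{24k}\Big)^2=\frac{a^2}{1152k^3}.
$$

*The event $I\in T$.* This event has probability at most $k/s$. On it,
$$
\|X-W\|^2=h^2+a^2(1-3/k+2/k^2)\le\rho^2 .
$$
So $Y$ still lies in the unit ball and (2) still holds. The robust loss of $f^*$ is at most $(4\rho^2+\Delta^2/16)/9$.

Against any predictor, the adversary can move $X$ to $(0,ae_I)$. This erases $\tau$, while the first block of $Y$ equals $2\tau t_I/3$. The conditional risk is therefore at least $4h^2/9$. On this event no predictor improves on $f^*$ by more than $a^2$.

Combining the two events, the excess risk averaged over $\sigma$ is at least
$$
\frac12\cdot\frac{a^2}{1152k^3}-\frac{k}{s}a^2=\frac{a^2}{4608k^3}\ge c\,(\log n)^{-3-8/m}. \qquad ∎
$$

## 5 Generic Manifolds and Bregman Losses

The supports of Section 4 were designed for a given sample size. We now fix a support and let $n$ grow. We also allow the losses
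$$
\ell(\theta,y)=\Psi(\theta)-\langle\theta,y\rangle,
$$
where $\Psi:\mathbb R^K\to\mathbb R$ is $C^2$ with positive definite Hessian, and $y$ ranges over a compact set $\mathcal Y$. Up to a term depending only on $y$, these are Bregman losses written in their natural parameter. We define $\ell_{\rho,f}$, $R_\rho$ and $\mathcal E_n$ as before, using this loss and this label set.

We call the labels *soft* if $\mathcal Y$ contains a neighborhood of $\nabla\Psi(0)$. Squared loss corresponds, up to a factor $2$, to $\Psi(\theta)=\|\theta\|^2/2$. Cross-entropy with $K+1$ classes corresponds to $\Psi(\theta)=\log(1+\sum_je^{\theta_j})$. Its labels are soft when $\mathcal Y$ is the simplex, and finite when $\mathcal Y$ is the set of vertices.

Constants in this section may depend on the loss, the support, $d$, $K$, $\rho$ and $L$.

**Lemma 5 (Convex envelopes).** *Suppose that $\mathcal N(\eta,\mathcal X)\le C\eta^{-m}$ for $0<\eta\le1$. If $K\ge2$ and $2m+K>5$, then*
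$$
\mathcal E_n\le Cn^{-2/(2m+K-1)}.
$$
*If $K=1$ or $\mathcal Y$ is finite, then $\mathcal E_n\le C(\log n/n)^{1/(m+2)}$ for $n\ge2$.*

*Proof.* For $f\in\mathcal F_L$, let $E_f(x)=\operatorname{conv}f(B_\rho(x))$. Convexity of the loss gives
$$
\ell_{\rho,f}(x,y)=\max_{\theta\in E_f(x)}\ell(\theta,y).
$$
Translating the perturbation ball shows that $E_f$ is $L$-Lipschitz in Hausdorff distance. Also, $\ell(\cdot,y)$ is bounded and Lipschitz on $\mathbb B^K$, uniformly in $y$. Knowing $E_f$ to accuracy $\eta$ on an $\eta$-net of $\mathcal X$ therefore determines $\ell_{\rho,f}$ to uniform accuracy $C\eta$.

By (F4), the robust loss class has sup-norm entropy at most $C\eta^{-q}$, where $q=m+(K-1)/2>2$. The first claim follows from (F5).

If $K=1$, the envelope is an interval, and we record its two endpoints at each net point. If $\mathcal Y$ is finite, we record the finitely many values $\ell_{\rho,f}(x,y)$ instead. In both cases the entropy is at most $C\eta^{-m}\log(2/\eta)$. Empirical risk minimization over a finite cover has excess risk at most $C\eta+C\sqrt{\eta^{-m}\log(2/\eta)/n}$. Optimizing over $\eta$ proves the second claim. ∎

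**Lemma 6 (The reduction for Bregman losses).** *Suppose that the labels are soft and $K=d+1$. If $\mathcal C_\rho(\mathcal X)$ has a $\Delta$-separated subset of size $2n$, then $\mathcal E_n\ge c\Delta^2$.*

*Proof.* Take $W$, $X$ and $\sigma$ as in Corollary 1. Let $\bar g$ be the extension (1) of $g(w)=\sigma(w)\Delta/8$. Choose $\beta$ with $\nabla^2\Psi\preceq\beta I$ on $\mathbb B^K$.

For a constant $0<\kappa\le1/6$, let $f^*(x)$ be the projection of $\kappa(x,\bar g(x))$ onto $\mathbb B^K$. Then $f^*\in\mathcal F_1$. For $\|x\|\le2$, the projection is inactive and $\|f^*(x)\|\le1/2$. Set
$$
Y=\nabla\Psi(f^*(W))+2\beta\kappa\,(X-W,\ 0).
$$
Since the labels are soft, $Y\in\mathcal Y$ once $\kappa$ is small enough in terms of $\Psi$ and $\mathcal Y$.

Write $D(\theta,\theta')=\Psi(\theta)-\Psi(\theta')-\langle\nabla\Psi(\theta'),\theta-\theta'\rangle$. For every $\theta$,
$$
\ell(\theta,Y)-\ell(f^*(W),Y)=D(\theta,f^*(W))-2\beta\kappa\,\big\langle\theta-f^*(W),\,(X-W,0)\big\rangle. \tag{4}
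$$
If $x'\in B_\rho(X)$, expanding $\|x'-X\|^2\le\|W-X\|^2$ gives $2\langle x'-W,X-W\rangle\ge\|x'-W\|^2$. Also,
$$
D(f^*(x'),f^*(W))\le\beta\kappa^2\|x'-W\|^2 .
$$
Thus (4) is nonpositive at $\theta=f^*(x')$, and $W$ is a worst attack on $f^*$.

Now put $\theta=f(W)$ in (4). The last term has conditional mean zero, so
$$
R_\rho(f)-R_\rho(f^*)\ge\mathbb E\,D(f(W),f^*(W)).
$$
For $\|\theta'\|\le1/2$, we have $D(\theta,\theta')\ge c\min\{\|\theta-\theta'\|^2,1\}$. This follows from strong convexity on $\mathbb B^K$ and monotonicity of $D(\cdot,\theta')$ along rays from $\theta'$.

At an unseen center, the two equally likely values of $f^*(w)$ are $\kappa\Delta/4$ apart. Any prediction is at distance at least $\kappa\Delta/8$ from one of them. At least half of the centers are unseen, which proves the claim. ∎

It remains to measure the center set of a typical manifold. Let $\mathcal M$ be a compact connected smooth manifold without boundary, of dimension $m\ge2$, and fix $0<\rho<1$. Let $\mathcal U$ be the space of smooth maps from $\mathcal M$ into the open unit ball of $\mathbb R^d$ whose image has diameter greater than $2\rho$. We give it the $C^\infty$ topology.

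**Lemma 7 (Generic center sets have interior).** *For all $\iota$ in an open dense subset of $\mathcal U$, the set $\mathcal C_\rho(\iota(\mathcal M))$ has nonempty interior in $\mathbb R^d$.*

The proof is in Appendix A. Embeddings form an open subset of $\mathcal U$, so the lemma also describes a generic embedding.

**Theorem 4 (The ambient dimension governs the generic rate).** *Let $K=d+1$, and take any loss above with soft labels. For all $\iota$ in an open dense subset of $\mathcal U$, the support $\mathcal X=\iota(\mathcal M)$ satisfies*
$$
c\,n^{-2/d}\ \le\ \mathcal E_n(\mathcal X,K,\rho)\ \le\ C\,n^{-2/(d+2m)}\qquad\text{for all }n\ge1 .
$$

*Proof.* By Lemma 7, the center set contains a ball. It therefore contains $2n$ points that are $cn^{-1/d}$-separated, and Lemma 6 gives the lower bound. A smooth image of $\mathcal M$ has covering numbers $O(\eta^{-m})$, so Lemma 5 gives the upper bound. ∎

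The radius $\rho$ can be arbitrarily small, and in particular far below the scale on which the manifold curves. For fixed $m$, the exponent of the rate is $(2+o(1))/d$ as $d\to\infty$.

## 6 Discussion

The question raised in [1] about Bregman losses has two different answers. With a scalar output or finitely many labels, the robust rate is controlled by the intrinsic dimension of the inputs. With soft vector labels, the adversary can make the learner solve a regression problem on the center set, which generically has the ambient dimension. For squared loss, the best guarantee that uses only the intrinsic dimension is exactly of order $(\log n)^{-1-2/m}$.

These lower bounds concern small excess risk and use label noise of high dimension. The constant in Theorem 4 depends on the manifold and may be very small when it is nearly flat. The results do not say that every practical reconstruction or distillation task is hard.

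Several questions remain. The two sides of Theorem 1 use the scales $\sqrt\varepsilon$ and $\varepsilon$. Theorem 2 closes this gap in the worst case, but not for each individual support. We have not determined the exact exponents in Theorems 3 and 4. Finally, our reduction uses Euclidean balls, and it would be useful to identify the corresponding set for $\ell_\infty$ attacks.

## Appendix A: Quoted Results and Deferred Proofs

**(F1) Stochastic gradient descent** [20, Chapter 14]. Let a closed convex domain contain $0$ and lie in a Euclidean ball of radius $R$ about $0$. For convex losses with subgradients of norm at most $G$, averaged projected stochastic gradient descent on $n$ samples has expected excess risk at most $RG/\sqrt n$.

**(F2) Duality of metric entropy** [21]. There are universal $c,C>0$ with the following property. For every origin-symmetric convex body $H$ and every $\delta>0$, the Euclidean unit ball is covered by at most $\mathcal N(c\delta,H)^C$ translates of $\delta H^\circ$. Here $H^\circ=\{e:\max_{x\in H}\langle e,x\rangle\le1\}$.

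**(F3) Entropy of convex hulls** ([22]; see also [23, Theorem 2.6.9]). Suppose that a subset $S$ of the unit ball of a Hilbert space satisfies $\mathcal N(\eta,S)\le A\eta^{-m}$ for $0<\eta\le1$. Then
$$
\log\mathcal N(\delta,\operatorname{conv}S)\le C(A,m)\,\delta^{-2m/(m+2)}\qquad(0<\delta\le1).
$$

**(F4) Entropy of convex sets** [24]. For $K\ge2$ and $0<\eta\le1$, the nonempty compact convex subsets of $\mathbb B^K$ have an $\eta$-net in Hausdorff distance whose size has logarithm at most $C_K\eta^{-(K-1)/2}$.

**(F5) Chaining** (Dudley's truncated entropy integral; see [25, Chapter 5]). Suppose that a uniformly bounded loss class has sup-norm entropy $O(\eta^{-q})$ with $q>2$. Then its Rademacher complexity is $O(n^{-1/q})$, uniformly over distributions. The same bound holds for the expected excess risk of empirical risk minimization carried out to accuracy $1/n$.

**Proof of Lemma 4.** By a volume argument on the sphere of radius $h$ in $\mathbb R^{m+1}$, we can choose $t_1,\dots,t_J$ so that the $2J$ points $\pm t_j$ are $2b$-separated, where $b=c(m,\rho)J^{-1/m}$. Fix a smooth function $\chi:\mathbb R^{m+1}\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. Define
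$$
\varphi(t)=a\sum_{j=1}^J\Big[\chi\Big(\frac{t-t_j}{b}\Big)+\chi\Big(\frac{t+t_j}{b}\Big)\Big]u_j .
$$
The bumps have disjoint supports. Hence $\|\varphi\|\le a$ and $\varphi(\pm t_j)=au_j$. The Lipschitz constant of $\varphi$ is at most $a\|\nabla\chi\|_\infty/b$, which is at most $1$ when $c_0$ is small enough.

Let $\mathcal X=\{(t,\varphi(t)):\|t\|=h\}$. This is a smoothly embedded sphere. It lies in the unit ball because $h^2+a^2\le1$. It is the image of $S^m$ under a map with Lipschitz constant at most $\sqrt2\,h\le1$, so $\mathcal X\in\mathfrak X_m$. ∎

**Proof of Lemma 7.** Call $p\in\mathcal M$ a *crossing* for $(\iota,w)$ if $\|\iota(p)-w\|=\rho$ and the differential of $\|\iota(\cdot)-w\|^2$ at $p$ is nonzero. Let $\mathcal V\subseteq\mathcal U$ consist of the maps $\iota$ for which there are a point $w$ and crossings $p_0,\dots,p_d$ with
$$
w\in\operatorname{int}\operatorname{conv}\{\iota(p_0),\dots,\iota(p_d)\}. \tag{5}
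$$

*Openness and interior.* Along a short curve through a crossing, the distance to $w$ passes through $\rho$ with nonzero derivative. If $w'$ is close to $w$ and $\iota'$ is $C^1$-close to $\iota$, the intermediate value theorem gives a nearby crossing for $(\iota',w')$. Condition (5) survives small movements of $w$ and of the vertices. Thus $\mathcal V$ is open. Taking $\iota'=\iota$ shows that $\mathcal C_\rho(\iota(\mathcal M))$ contains a neighborhood of $w$.

*Density.* Let $\iota\in\mathcal U$. By connectedness, there are $p_0,q\in\mathcal M$ whose images are exactly $2\rho$ apart. Let $w$ be the midpoint of these images. We make three perturbations, each arbitrarily small in $C^\infty$.

First, we make $p_0$ and $q$ crossings. If one of them, say $p$, is not a crossing, add a small multiple of $\psi(\cdot)(\iota(p)-w)$ to $\iota$. Here $\psi$ is smooth, is supported near $p$, vanishes at $p$, and has nonzero differential there. The images of $p_0$ and $q$ do not move. Now fix a smooth cutoff $\chi_0$ that equals $1$ near $p_0$ and vanishes near $q$.

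Second, the crossings near $q$ form a manifold of dimension $m-1\ge1$. We can therefore choose distinct crossings $p_1,\dots,p_d$ as close to $q$ as we wish. Using cutoffs with disjoint supports, each equal to $1$ near its point, move their images slightly along the sphere $\partial B_\rho(w)$. Arbitrarily small moves make the vectors $u_j=\iota(p_j)-w$ linearly independent. The points remain crossings.

Third, let $u=\sum_{j=1}^du_j$. Use $\chi_0$ to move $\iota(p_0)$ to $w-\rho u/\|u\|$. This displacement tends to zero as the images of the $p_j$ approach the antipode of $\iota(p_0)$. Since $\chi_0$ was fixed beforehand, the perturbation can be made arbitrarily small, and $p_0$ remains a crossing.

The vectors $\iota(p_j)-w$, for $0\le j\le d$, now span $\mathbb R^d$ and have a vanishing linear combination with strictly positive coefficients. Hence (5) holds, and $\mathcal V$ is dense. ∎
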